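# Towards a Short Proof of the Power of Chain of Thought: An Exact-Input Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2023) showed that an autoregressive Transformer of constant size and polynomially bounded weights can carry out a general dynamic program by writing a Chain of Thought (CoT). Their constructions rest on seven technical lemmas, the longest of which track how attention responds to noisy inputs. We give a self-contained proof with one short lemma. If the accuracies of the layers are fixed from the last to the first, each layer only has to be checked on *exact* inputs. The architecture, CoT format and weight bound are unchanged, and a stability hypothesis of the original theorem becomes unnecessary. The same lemma gives short proofs of the two companion theorems, on arithmetic expressions and linear equations. For arithmetic, four layers of four heads replace five layers of five heads.

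## 1 Introduction

Language models reason better when they write out intermediate steps [2]. Feng et al. [1] explained this in terms of expressivity. Their main result, Theorem 4.7 of [1], says that a constant-size Transformer can fill in the table of a Dynamic Programming (DP) problem, one entry per token, and then give the answer. Their Theorems 3.3 and 3.4 do the same for arithmetic evaluation and Gaussian elimination.

These algorithms are elementary, so why are the proofs long? Softmax and GeLU perform discrete operations only approximately, and each layer receives the errors of those before it. In [1] this is handled by making the components tolerate noise. The COPY and MEAN lemmas carry a noise level that must be balanced against a score gap and a target error. The table lemma carries a perturbation term. The functions defining the DP are assumed to have uniformly stable approximations.

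We show that none of this is needed. A fixed-size network with polynomial weights automatically has a polynomial Lipschitz constant. We can therefore build the last layer for exact inputs, read off its Lipschitz constant, and only then decide how accurate the earlier layers must be. What remains is one estimate for softmax and two for GeLU (Lemma A.1). The main theorem (Theorem 4.3) then follows from a short exact program. **Its complete proof is Appendices A and D.**

For the two mathematical tasks we also simplify the algorithms (Theorems 3.1 and 3.2). In arithmetic, each reducible subexpression is marked where it is written, so the next line is a copy with one splice. In Gaussian elimination, three counters give every coefficient an address and also determine all the punctuation.

No result of [1], or any other result about Transformers, is used in the proofs. Section 5 credits the ideas that we borrow.

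## 2 Preliminary

**Transformers.** We use the architecture of [1]. Position $k$ starts with its token vector and, in two further coordinates, the positional embedding $(k,1)$. Each layer adds to the current vectors the outputs of $H$ causal attention heads, and then the output of a feed-forward network (FFN). A head and an FFN compute, respectively,

$$\frac{\sum_{j\le k}e^{q_k\cdot\kappa_j}\,v_j}{\sum_{j\le k}e^{q_k\cdot\kappa_j}}\qquad\text{and}\qquad W_2\,\sigma(W_1x_k).$$

Here $q_j,\kappa_j,v_j$ are linear images of the vector $x_j$ at position $j$. The activation is the GeLU $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function.

**Transcripts.** A *transcript* is a prompt followed by its correct CoT. A Transformer *generates* it if, from the end of the prompt on, it always predicts the next token. In Section 3 the prediction is the most likely token under a softmax classifier. In Section 4, as in [1], tokens are vectors, and the output is rounded to the nearest point of a discrete space and fed back unchanged.

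**Conventions.** The bound on the problem size is $n\ge2$ (or $m$ for linear equations). A quantity is *polynomially bounded*, or $\mathrm{poly}(n)$, if its absolute value is at most $n^C$, with $C$ independent of $n$ and of the input. We write $x_+=\max(x,0)$, and $\mathbb I[\cdot]$ for an indicator.

**Definition 2.1.** A function $\varphi:D\to\mathbb R^b$, with $D\subset\mathbb R^a$, is *approximable* if there is a GeLU perceptron of fixed size with the following property. For all $R\ge1$ and $0<\epsilon\le1$, some choice of weights bounded by $\mathrm{poly}(R,1/\epsilon)$ puts it within $\epsilon$ of $\varphi(x)$ at every $x\in D$ with $\|x\|_\infty\le R$.

Definition 4.1 of [1] asks for more. It requires error below $\epsilon+\lambda\|\delta\|_\infty$ at all perturbed inputs $x+\delta$ with $\|\delta\|_\infty<\rho$, where $\lambda$ and $\rho$ are independent of $R$ and $\epsilon$. We keep only the case $\delta=0$.

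## 3 Exact Inputs Suffice for Mathematical Problems

### 3.1 Problem formulation

Fix a prime $p$. A *number* is an element of $\mathbb Z_p$ and occupies one token. Both CoT formats are those of [1, Appendix B].

**Arithmetic.** The prompt is an expression in numbers, brackets and $+,-,\times,\div$, followed by "$=$". A *handle* is a substring $a\ \mathrm{op}\ b$, with $a$ and $b$ numbers, of one of two kinds:

- $\mathrm{op}\in\{+,-\}$, no operator immediately precedes $a$, and neither $\times$ nor $\div$ immediately follows $b$;
- $\mathrm{op}\in\{\times,\div\}$, and neither $\times$ nor $\div$ immediately precedes $a$.

A step replaces the leftmost handle by its value and removes a pair of brackets directly enclosing it, if there is one. Successive expressions are separated by "$=$", and the final number is followed by the end token EOS. For example, modulo 11,

$$1+5\times(1-2)=1+5\times10=1+6=7\ \ \mathrm{EOS}.$$

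The task $\mathsf{Arithmetic}(n,p)$ consists of the prompts of length at most $n$ for which this derivation is defined.

**Equation.** The task $\mathsf{Equation}(m,p)$ consists of the uniquely solvable systems of $\mu\le m$ equations in $\mu$ variables. Let $A^0$ be the $\mu\times(\mu+1)$ augmented matrix. For $t=1,\dots,\mu$, put $A=A^{t-1}$ and let $\pi$ be the least $r\ge t$ with $A_{r,t}\ne0$. Swapping rows $t$ and $\pi$, normalizing, and clearing column $t$ gives $A^t$. For $c>t$,

$$A^t_{r,c}=\begin{cases}A_{\pi,c}/A_{\pi,t}&\text{if }r=t,\\ A_{t,c}-A_{t,t}A_{\pi,c}/A_{\pi,t}&\text{if }r=\pi\ne t,\\ A_{r,c}-A_{r,t}A_{\pi,c}/A_{\pi,t}&\text{otherwise.}\end{cases}\tag{1}$$

The transcript has blocks $0,\dots,\mu$, separated by "$\Rightarrow$" and ended by EOS. Row $r$ of block $t$ reads

$$x_r+A^t_{r,t+1}\,x_{t+1}+\dots+A^t_{r,\mu}\,x_\mu=A^t_{r,\mu+1}\ ;$$

where the leading term $x_r$ is present only if $r\le t$. Each variable is one token. The prompt ends at the first "$\Rightarrow$".

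### 3.2 Theoretical results

**Theorem 3.1.** *For every $n$, some Transformer of depth 4, with 4 heads per layer, hidden size $\mathrm{poly}(p)$ independent of $n$, and weights $\mathrm{poly}(n)$, generates all transcripts of $\mathsf{Arithmetic}(n,p)$.*

**Theorem 3.2.** *For every $m$, some Transformer of depth 4, with 5 heads per layer, hidden size $\mathrm{poly}(p)$ independent of $m$, and weights $\mathrm{poly}(m)$, generates all transcripts of $\mathsf{Equation}(m,p)$.*

Layers and heads with zero weights can always be added, so these statements contain Theorems 3.3 and 3.4 of [1]. The proofs are in Appendices B and C.

## 4 Exact Inputs Suffice for General Decision-Making Problems

### 4.1 Dynamic Programming

An input consists of $N$ strings over $\mathcal X$. Let $s$ be their concatenation and $\mathbf n$ their vector of lengths. The vector $\mathbf n$ determines a list $i_1,\dots,i_T$ of distinct states in $\mathcal I$. Each state has a value in $\mathcal Y$, given by

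$$\mathsf{dp}(i)=f\big(\mathbf n,i,\ s_{g_1(\mathbf n,i)},\dots,s_{g_J(\mathbf n,i)},\ \mathsf{dp}(h_1(\mathbf n,i)),\dots,\mathsf{dp}(h_K(\mathbf n,i))\big).\tag{2}$$

Here $N,J,K$ are constants, each $g_a$ returns an index into $s$, and each $h_a$ returns an earlier state. Either may instead return a placeholder $\emptyset$, and then $f$ ignores that argument. The answer is

$$u\big(\square_{i\in\mathcal A_{\mathbf n}}\mathsf{dp}(i)\big)\in\mathcal Z,\qquad\square\in\{\min,\max,\textstyle\sum\},\tag{3}$$

where $\mathcal A_{\mathbf n}$ is a set of listed states and $\square$ acts coordinatewise. The transcript is

$$s^{(1)}\ |\ \cdots\ |\ s^{(N)}\ |\quad(i_1,\mathsf{dp}(i_1))\ \cdots\ (i_T,\mathsf{dp}(i_T))\quad\text{answer},$$

and the prompt ends at the last separator.

We use the encoding of [1, Appendix G.2]. A token is a vector $(\mathsf{in},\mathsf{st},\mathsf{val},\mathsf{ans},\mathsf{sep}_1,\dots,\mathsf{sep}_N)$. Its slots hold an input element, a state, a DP value, an answer, and the indicators of the $N$ separators. Unused slots are $0$, states are nonzero, and $\emptyset$ is coded by $0$.

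The *successor function* $F(\mathbf n,\cdot)$ maps $0\mapsto i_1\mapsto\dots\mapsto i_T\mapsto0$. Assumption 4.4 of [1] lists only the interior steps, but Block 1 of the proof there also uses the two end steps, to start and stop the CoT. Finally, put $\chi(\mathbf n,i)=\mathbb I[i\in\mathcal A_{\mathbf n}]$.

### 4.2 Theoretical results

As in [1], the spaces $\mathcal I,\mathcal X,\mathcal Y,\mathcal Z$ are discrete sets of real vectors. We take this to mean that distinct values of a coordinate, $0$ included, differ by at least some $\gamma=1/\mathrm{poly}(n)\le1$. This covers integers and $O(\log n)$-bit fixed-point numbers.

**Assumption 4.1.** On inputs of length at most $n$, the number $T$ and all states, input elements, DP values and answers are polynomially bounded.

**Assumption 4.2.** The functions $f,g_a,h_a,u,F,\chi$ are approximable.

These are Assumptions 4.2–4.5 of [1], with the weaker notion of approximation from Definition 2.1.

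**Theorem 4.3 (main theorem).** *Let a DP problem satisfy Assumptions 4.1 and 4.2. For every $n$, some Transformer generates the transcript, and in particular the correct answer, for every input of length at most $n$. Its depth, hidden size and number of heads are independent of $n$, and its weights are $\mathrm{poly}(n)$.*

*Proof sketch.* Prefix sums give $\mathbf n$, and $F$ gives the next state. Each argument of (2) is stored in the transcript under a known key, so one attention head fetches it. The aggregate in (3) is one more prefix sum or fetch. Lemma A.1 turns this exact program into a Transformer. Appendix D gives the full proof. ∎

The order of these operations is the natural one, and it is that of [1]. The saving lies in passing from the program to the network. Averages are taken only over whole prefixes, where softmax is exact. Every other head has a single winning position, and no component is analyzed on noisy inputs.

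## 5 Related Work

The closest work is [1]. Yang et al. [3] adapt its DP construction to sparse and linear attention, at the cost of a growing width. Other work uses CoT to simulate Turing machines [4, 11], circuits [5], computation graphs [6] and word RAMs [7]. These simulations use different CoT formats or model assumptions, so they do not directly give the statements above.

Describing a Transformer by a program goes back to RASP [8], and FASP [9] does this for causal average-hard attention. Replacing hard attention by a sharpened softmax is also well known. Yang, Strobl, Chiang and Angluin [10] prove a general theorem of this kind and treat tie-breaking by position. Brösamle and Eckstein [11] give a low-precision version. Both work with ReLU feed-forward layers that compute their functions exactly. Here those layers are themselves approximations, whose weights may grow with their accuracy. We deal with this by the usual argument for approximating a composition, outer map first, with polynomial bounds attached.

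The individual gadgets are not ours. Obtaining ReLU and products from GeLU, matching keys by a quadratic score, counting by uniform attention, and selecting cases by a large offset all appear in [1]. See [12] for a catalogue, and [13] for an earlier use of an activation's curvature to multiply. Our contribution is the reduction of the three theorems to exact-input checks, the removal of the stability hypothesis, and the shorter programs in Appendices B and C.

## 6 Limitations and Future Directions

We treat the constructive theorems of [1]. Its conditional lower bounds for Transformers without CoT are separate results, which we do not revisit. As in [1], the weights depend on the length bound, and the degree of the polynomial bounding them is not optimized. The experiments in [1] succeed with three layers, and it would be interesting to find equally short constructions of that depth.

# Appendix

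Appendix A proves the lemma. Appendices B, C and D apply it to the three tasks. Appendix D depends only on Appendix A.

## A Technical Lemma

### A.1 Programs

A *register* holds one real number at each position $k$. Initially the registers are the token coordinates, $k$ and $1$. A *form* is a linear combination of registers, or a vector of such combinations. Its coefficients may depend on $n$ but must be polynomially bounded.

A *program* is a fixed finite list of instructions. Each creates new registers from forms in the old ones, in one of three ways.

- **AVG** returns $\frac1k\sum_{j\le k}v_j$.
- **PICK** returns $v_j$ for the first $j\le k$ that maximizes $q_k\cdot\kappa_j$, or for the last if we say so. Every non-maximal score must lie at least $1/\mathrm{poly}(n)$ below the maximum. This *gap condition* is automatic for integer scores.
- **CALL** returns $\varphi(z_k)$ for a fixed approximable $\varphi$. The argument $z_k$ must lie in the domain of $\varphi$ at every position.

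We run programs on correct transcripts with the last token removed. In all our programs, the length and the registers are polynomially bounded.

The functions $x_+$ and $x^2$ are approximable with one hidden layer. Indeed, for $\tau>0$,

$$\Big|\frac{\sigma(\tau x)}{\tau}-x_+\Big|=|x|\,\Phi(-\tau|x|)\le\frac1\tau,\qquad\Big|\sqrt{\tfrac\pi2}\,\tau^2\big(\sigma(\tfrac x\tau)+\sigma(-\tfrac x\tau)\big)-x^2\Big|\le\frac{x^4}{6\tau^2}.$$

The first bound is Markov's inequality. The second follows from $\sqrt{\pi/2}\,(\sigma(y)+\sigma(-y))=y\int_0^ye^{-t^2/2}\,dt$ and $0\le1-e^{-t^2/2}\le t^2/2$.

### A.2 From programs to Transformers

**Lemma A.1.** *Suppose that a program runs on a set of sequences of length $\mathrm{poly}(n)$, with all registers polynomially bounded. For every constant $c$, some Transformer of size independent of $n$, with weights $\mathrm{poly}(n)$, computes all registers on these sequences to within $n^{-c}$.*

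*Depth $L$ and $H$ heads suffice if the program has $L$ rounds, each made of at most $H$ parallel AVG or PICK instructions followed by parallel calls to $x_+$ and $x^2$.*

*Proof.* Give each register its own coordinate. It is zero until written, and the residual connections preserve it afterwards.

**Exact inputs.** Let $\epsilon=1/\mathrm{poly}(n)$. For each instruction we give a module of fixed size and polynomial weights whose error is at most $\epsilon$ when the old registers are exact.

For AVG, take a head with zero scores.

For CALL, take the perceptron of Definition 2.1. It uses one FFN per hidden layer, with zero attention in between. Intermediate activations go into private coordinates, and biases come from the register $1$.

For PICK, let $\ell$ bound the length, let $B$ bound the values, and let $\Delta$ be the gap. Take a head with scores

$$\tau\big((\ell/\Delta)\,q_k\cdot\kappa_j-j\big),$$

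with $+j$ in place of $-j$ for the last maximizer. The desired position beats every other by at least $\tau$. The error is thus at most $2B\ell e^{-\tau}$, and $\tau=2B\ell/\epsilon$ suffices.

Parallel heads share an attention layer, and parallel calls to $x_+$ and $x^2$ share an FFN. We count each such group as one module. This gives the stated depth and number of heads.

**Composition.** Each module is a composition of boundedly many linear maps, products, activations $\sigma$ and softmaxes, in polynomially many variables. The partial derivatives of $\sigma$ and softmax are bounded by $2$. So on inputs within distance $1$ of the exact ones, all intermediate values and partial derivatives are polynomially bounded. The module is therefore $\Lambda$-Lipschitz there in the maximum norm, for some $1\le\Lambda\le\mathrm{poly}(n)$.

Now induct on the number of modules, for all $c$ at once. The initial registers are exact. For the inductive step, *first* choose the last module to have error at most $n^{-c}/2$ on exact inputs. This fixes its constant $\Lambda$. *Then* use the induction hypothesis to compute the earlier registers to within $n^{-c}/(2\Lambda)$, which is again inverse polynomial. The new registers have error at most

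$$\frac{n^{-c}}2+\Lambda\cdot\frac{n^{-c}}{2\Lambda}=n^{-c}.\qquad∎$$

### A.3 Using the lemma

**Generation.** To prove any of our theorems, it is enough to give a program with a form $y$ that equals the vector of the next token at every position from the end of the prompt on. Lemma A.1 then computes $y$ to any inverse polynomial accuracy, and we decode as follows.

- In Section 3, tokens $s$ will have distinct, polynomially bounded integer vectors $e(s)$. The linear logits $2e(s)\cdot y-\|e(s)\|^2$ select the nearest one, which is correct.
- In Section 4, one more FFN overwrites the token coordinates with $y$, using $x=\sigma(x)-\sigma(-x)$. Rounding removes any coordinatewise error below $\gamma/2$.

Attention is causal, so induction on the position shows that the transcript is generated.

**Derived operations.** We use three abbreviations.

- A *product* is $xy=\frac14\big((x+y)^2-(x-y)^2\big)$.
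- The *prefix sum* $\mathrm{SUM}(v)=\sum_{j\le k}v_j$ is the product of $k$ and an AVG.
- To *look up* a query $q$ under a key $\kappa$ is to PICK with score $2q_k\cdot\kappa_j-\|\kappa_j\|^2$, once $\|\kappa\|^2$ has been computed. This score is $\|q_k\|^2-\|q_k-\kappa_j\|^2$, so a nearest key wins.

## B Arithmetic Formula

### B.1 Comparisons and case distinctions

Here and in Appendix C, all scores are integers. We need two more operations, each consisting of parallel calls to $x_+$.

A *comparison* of integer forms uses $\mathbb I[x\ge1]=x_+-(x-1)_+$. An equality test is a difference of two comparisons.

A *case distinction* returns a prescribed form $y_P$ when a fixed list of $0/1$-valued forms shows the pattern $P$. The number $D_P$ of bits that disagree with $P$ is itself a form. If $M$ bounds all the $|y_P|$, the desired value is

$$\sum_P\big((y_P-MD_P)_+-(-y_P-MD_P)_+\big).$$

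We sum only over patterns that can occur. For boundedly many bits and one-hot tokens there are $\mathrm{poly}(p)$ of these.

### B.2 Proof of Theorem 3.1

Write the transcript as $s_1s_2\cdots$, with one-hot tokens. Its length is $O(n^2)$. Cut it into lines $0,1,\dots$, each including its closing "$=$".

**Layer 1 (line numbers).** Compute $k^2$ and the number $r$ of equal signs up to position $k$. Then token $k+1$ belongs to line $r$, and token $k$ belongs to line $t=r-\mathbb I[s_k\text{ is “=”}]$.

**Layer 2 (marking handles).** Four lookups by position fetch $s_{k-4},\dots,s_{k-1}$. A case distinction on these and $s_k$ gives:

- a bit $h$, saying whether $s_{k-3}s_{k-2}s_{k-1}$ is a handle;
- a bit $\beta$, saying whether $s_{k-4}$ is "(" and $s_k$ is ")";
- a token $v$, which is the value of the handle whenever that is defined.

A lookup before the start returns $s_1$. Since $s_1$ is not an operator, this neither creates nor destroys a handle, and a handle starting at position 1 correctly gets $\beta=0$. Also compute $t^2$.

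**Layer 3 (locating the splice).** Two lookups of $r-1$ under the key $t$ give the first position $a$ and the last position $z$ of the previous line. A third lookup, of $(r-1,1)$ under the key $(t,h)$, gives the first marked position $e$ of that line, together with $\beta_e$ and $v_e$. This key has squared norm $t^2+h$.

The segment to be replaced starts at $e-3-\beta_e$ and has length $3+2\beta_e$. The current line has $k-z$ tokens so far, so token $k+1$ is aligned with position $x=a+k-z$. Compare $x$ with $e-3-\beta_e$.

**Layer 4 (output).** Look up $s_x$ and $s_{x+2+2\beta_e}$. By the definition of a step, the next token is

$$\begin{cases}s_x&\text{if }x<e-3-\beta_e,\\ v_e&\text{if }x=e-3-\beta_e,\\ s_{x+2+2\beta_e}&\text{if }x>e-3-\beta_e.\end{cases}$$

The exception is when this token and $s_{k-1}$ are both "$=$". The current line is then a single number, and we output EOS instead.

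A prompt with no operator has the transcript "$b=b$ EOS". The windows $(s_{k-4},\dots,s_k)$ at its two output positions are $(b,b,b,b,=)$ and $(b,b,b,=,b)$. They occur in no other transcript, and we assign them the outputs $b$ and EOS.

Together these rules form one case distinction. The program has four rounds with at most four heads each, so Appendix A.3 completes the proof. ∎

## C System of Linear Equations

### C.1 Proof of Theorem 3.2

The transcript has length $O(m^3)$. A token vector consists of a one-hot *type* and an index $\nu$. All variables share one type, and $x_a$ has $\nu=a$. Every other token has its own type and $\nu=0$.

**Layer 1 (counters).** Compute the numbers $t$ of arrows and $z$ of semicolons up to position $k$. PICK the largest index $\nu$ so far, which equals $\mu$ after the first row.

Also PICK the index $w$ at the last position maximizing $\mathbb I[\text{variable or semicolon}]$. Thus $w$ is the index of the latest variable in the unfinished row, and $w=0$ if there is none.

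**Layer 2 (addresses).** Without attention, compute $t^2$ and

$$r=z-t\mu+1,\qquad c=t+1+(w-t)_+,\qquad h=\big(\mathbb I[s_k\text{ is a nonzero number}]-w\big)_+.$$

In the first row $t=0$, so it does not matter that $\mu$ is not yet known there. The row format gives three facts.

1. Token $k+1$ lies in row $r$ of block $t$, unless $r=\mu+1$, which signals the end of the block.
2. If $s_k$ or $s_{k+1}$ is a number, that number is $A^t_{r,c}$. Indeed, the first number in a row has column $t+1$, and the next number after $x_w$ with $w>t$ has column $w+1$.
3. The bit $h$ marks the nonzero numbers that begin a row. The rows of block $t-1$ that begin with a number are those with $r\ge t$, and that number is $A^{t-1}_{r,t}$. So the first marked token of block $t-1$ is the pivot.

**Layer 3 (pivot).** Write $A=A^{t-1}$. Look up $(t-1,1)$ under the key $(t,h)$. By facts 2 and 3, the row and token found there are $\pi$ and $A_{\pi,t}$. Compute $r^2$, $c^2$, and the truth values of

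$$r=t,\qquad r=\pi,\qquad r\le t,\qquad r\le\mu,\qquad c\le\mu,\qquad t<\mu.$$

**Layer 4 (output).** Use the key $(t,r,c,\mathbb I[s_k\text{ is a number}])$. By fact 2, the query $(t-1,r',c',1)$ fetches $A_{r',c'}$ for any row $r'$ and any column $c'\ge t$. Whenever a number is due, five heads can therefore fetch

$$A_{\pi,c},\quad A_{r,c},\quad A_{r,t},\quad A_{t,c},\quad A_{t,t}.$$

The next token is given by the first applicable line of this table.

| Current token | Condition | Next token |
|---|---|---|
| "$;$" | $r>\mu$ | "$\Rightarrow$" if $t<\mu$, otherwise EOS |
| "$;$" or "$\Rightarrow$" | $r\le t$ | $x_r$ |
| "$;$", "$+$" or "$=$" | none | $A^t_{r,c}$, given by (1) |
| a variable | none | "$+$" if $c\le\mu$, otherwise "$=$" |
| a number | none | $x_c$ if $c\le\mu$, otherwise "$;$" |

This is one case distinction on seven token types and six bits. In each case the output type is constant and the output index is $0$, $r$ or $c$, so the output is a form. The program has four rounds with at most five heads each, and Appendix A.3 completes the proof. ∎

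## D Dynamic Programming

### D.1 Proof of Theorem 4.3

We give a program for the next token. To keep calls inside their domains, define, for a bit $b$,

$$b*\varphi(z)=b\cdot\varphi\big(bz+(1-b)z^\circ\big),$$

where $z^\circ$ is a fixed point of the domain of $\varphi$. This equals $\varphi(z)$ when $b=1$. When $b=0$ it equals $0$, whatever $z$ is.

**Block 1 (sizes and keys).** Put

$$w=\mathrm{SUM}(\mathsf{sep}_N),\qquad\mathsf{gen}=w-\mathsf{sep}_N,\qquad\mathsf{sep}=\textstyle\sum_a\mathsf{sep}_a,\qquad\mathsf{inp}=1-\mathsf{gen}-\mathsf{sep}.$$

The bit $w$ marks the positions from the end of the prompt on. The other three bits mark generated tokens, separators and input elements.

Let $p_0=0$ and $p_a=\mathrm{SUM}(k\cdot\mathsf{sep}_a)$. Wherever $w=1$, the form $(p_a-p_{a-1}-1)_{a=1}^N$ equals $\mathbf n$. Fix $x^\circ\in\mathcal X$ and $y^\circ\in\mathcal Y$, and define the key and value

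$$\kappa=\big(\mathsf{inp}\cdot\mathrm{SUM}(\mathsf{inp}),\ \mathsf{st}\big),\qquad v=\big(\mathsf{in}+\mathsf{sep}\cdot x^\circ,\ \mathsf{val}+\mathsf{sep}\cdot y^\circ\big).$$

Then $s_j$ is stored under the key $(j,0)$, and $\mathsf{dp}(i)$ is stored under $(0,i)$. The separators store dummy arguments under the placeholder key $(0,0)$.

**Block 2 (next state).** Put

$$i^+=w*F(\mathbf n,\mathsf{st}),\qquad b=1-\big(1-\gamma^{-2}\|i^+\|^2\big)_+=\mathbb I[i^+\ne0].$$

Thus $b=1$ exactly where the next token is a table entry, and $w-b=1$ exactly where it is the answer.

**Block 3 (next value).** Look up the $J+K$ queries

$$\big(b*g_a(\mathbf n,i^+),\ 0\big)\quad(a\le J),\qquad\big(0,\ b*h_a(\mathbf n,i^+)\big)\quad(a\le K)$$

under $\kappa$, with value $v$. Where $w=1$, every query equals a key already present, because $h_a$ returns an earlier state or $0$. The gap is then at least $\gamma^2$. Where $w=0$, the queries are $0$ and all visible keys are integer vectors, so the gap condition holds there too.

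Let $x_1,\dots,x_J$ be the first components of the first $J$ results, and let $y_1,\dots,y_K$ be the second components of the others. By (2),

$$y^+=b*f(\mathbf n,i^+,x_1,\dots,x_J,y_1,\dots,y_K)$$

equals $\mathsf{dp}(i^+)$ wherever $b=1$.

**Block 4 (answer).** The bit $\alpha=\mathsf{gen}*\chi(\mathbf n,\mathsf{st})$ marks the entries to be aggregated. For a sum, let $S=\mathrm{SUM}(\alpha\cdot\mathsf{val})$. For a maximum or minimum, obtain each coordinate of $S$ by a PICK of that coordinate of $\mathsf{val}$, with score $M\alpha_j+\mathsf{val}_j$ or $M\alpha_j-\mathsf{val}_j$ respectively. Here $M=2B+1$, where $B=\mathrm{poly}(n)$ bounds the DP values. Marked entries beat unmarked ones, and the gap is at least $\gamma$.

Where $w-b=1$, the whole table has been written, so $S$ is the aggregate in (3). Hence, wherever $w=1$, the vector of the next token is

$$\big(0,\ i^+,\ y^+,\ (w-b)*u(S),\ 0,\dots,0\big).$$

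The number of instructions is independent of $n$. By Assumption 4.1, the transcript length and all registers are polynomially bounded. By Assumption 4.2 and Appendix A.1, every call is to an approximable function. Lemma A.1 and Appendix A.3 now give the required Transformer. ∎
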